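\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Distortion Threshold For Consensus]{A Sharp Distortion Threshold For Consensus\\ Within Nonlinear Ensemble Kalman Inversion}
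\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov regularization makes the deterministic ensemble Kalman inversion flow collapse, whatever the forward map, because it appends a linear observation of the unknown. We determine how nonlinear this observation may be. For $J$ members spanning at most $d<J$ dimensions, the bi-Lipschitz distortion up to which every global solution must reach consensus is
\[
1+\frac{2\pi^2b^2+o(1)}{\log^2(Jd)},\qquad b\tanh b=1,
\]
as $J\to\infty$, uniformly in $d$. The same threshold applies to the forward map of the unregularized method. Below it the ensemble variance is $O(1/t)$; above it there are maps which admit stationary, uncollapsed ensembles. We also show that failure can be typical. In each fixed dimension we construct real-analytic forward maps, with distortion arbitrarily close to one and loss function exactly $\frac12|u|^2$, for which large standard Gaussian ensembles almost surely collapse in no direction.
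\end{abstract}

\maketitle

\section{introduction}
\label{sec:intro}

Consider the problem of finding $u\in X$ from data $y\in Y$ given by
\begin{equation}
\label{eq:inv}
y=G(u)+\eta,\qquad \eta\sim N(0,\Gamma),
\end{equation}
where $X$ and $Y$ are Hilbert spaces. Ensemble Kalman inversion (EKI) \cite{ILS13} addresses it without differentiating $G$, by evolving $J$ candidate solutions $u^{(1)},\dots,u^{(J)}$. Denote ensemble means by bars and, for any map $F$ on $X$, set
\[
C=\frac1J\sum_{j=1}^J(u^{(j)}-\bar u)\otimes(u^{(j)}-\bar u),\qquad
C^{uF}=\frac1J\sum_{j=1}^J(u^{(j)}-\bar u)\otimes\bigl(F(u^{(j)})-\bar F\bigr).
\]
In its deterministic, continuous time form \cite{SS17} the method is
\begin{equation}
\label{eq:eki}
\frac{du^{(j)}}{dt}=-C^{uG}\Gamma^{-1}\bigl(G(u^{(j)})-y\bigr).
\end{equation}
The ensemble \emph{collapses}, or \emph{reaches consensus}, if its variance $V=\tr C$ tends to zero. This property underlies the use of EKI as an optimizer, since it is only for a concentrated ensemble that $C^{uG}$ can be relied on to encode the derivative of a nonlinear map.

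For linear $G$ collapse is well understood \cite{SS17,BSWW19,BW23}; the flow \eqref{eq:eki} reaches consensus whenever $G$ is injective on the span of the ensemble. The basic nonlinear result is due to Chada, Stuart and Tong \cite{CST19}. Their Tikhonov variant (TEKI) supplements \eqref{eq:inv} with a noisy observation of $u$ itself, and they prove that $\|C(t)\|=O(1/t)$ for general $G$, as long as the solution exists \cite[Theorem 3.5]{CST19}. Later nonlinear convergence theories \cite{CT22,W22,HW23} also use this linear observation. Collapse of a localized variant is obtained in \cite{TM23} under an observability assumption, and \cite{W26} treats non-smooth penalties, with an analysis for linear forward models. In the other direction, Wu, Wang and Shadden \cite{WWS19} point out that the cross-covariance can vanish while $C$ does not, and illustrate this numerically on an underdetermined nonlinear problem.

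The authors of \cite{CST19} attribute their theorem to observability: the appended observation determines $u$. They note that no nonlinear counterpart was known for EKI, and they propose the study of other regularizers. This suggests a question. Suppose that the appended observation, or the forward map itself, is nonlinear but determines $u$ stably, in the sense of being bi-Lipschitz. Must the ensemble collapse? The natural measure of conditioning is the \emph{distortion}, the product of the Lipschitz constants of the map and of its inverse. In the Cameron--Martin norm, TEKI is the case of distortion one. We know of no earlier collapse theorem based on distortion alone, and of no earlier bi-Lipschitz counterexample. Our results, all for unperturbed observations, are as follows.

\begin{itemize}
\item We find the critical distortion for $J$ members spanning at most $d<J$ dimensions. As $J\to\infty$ it is $1+(2\pi^2b^2+o(1))/\log^2(Jd)$, uniformly in $d$, where $b\tanh b=1$ (Theorem \ref{t:main}). Below it $V(t)=O(1/t)$ while the solution exists, for every accompanying locally Lipschitz forward map. Above it we construct maps with stationary, uncollapsed ensembles. In particular no fixed distortion greater than one suffices for all ensemble sizes.

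\item For a logarithmic spiral, with one unknown and distortion arbitrarily close to one, we reduce the flow exactly to a planar system. We deduce that consensus fails from every generic ensemble that has a fixed fraction of its members on each side of the minimizer, provided that each member carries a sufficiently small share of the total loss (Theorem \ref{t:spiral}).

\item In each fixed dimension we obtain real-analytic, nearly isometric forward maps for which large standard Gaussian ensembles almost surely collapse in no direction, for any sufficiently small data (Theorem \ref{t:gauss}). For zero data the loss function is exactly $\frac12|u|^2$.
\end{itemize}

Several ideas come from other fields. John \cite{J61} showed that the derivative of a near-isometry has small mean oscillation, and may nevertheless rotate logarithmically. Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR18} proved that reversing a direction between two scales of ratio $r$ costs distortion $1+\Theta(1/\log^2r)$, the upper bound coming from a spiral. Logarithmic dependence on the dimension for near-isometries was found by Matou\v{s}kov\'a \cite{M02} and Kalton \cite{K03}. Our high-dimensional example combines maps of the Kalton--Peck type \cite{KP79} in two bases. These works do not concern empirical covariances, and do not yield the constant above. The M\"obius reduction is taken from the theory of coupled oscillators \cite{WS94,MMS09,CEM17}.

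Section \ref{sec:set} introduces the flow and states the threshold. Its two halves are proved in Sections \ref{sec:below} and \ref{sec:above}. Section \ref{sec:typ} concerns typical ensembles, and Section \ref{sec:con} lists some remaining questions.

\section{EKI With Nonlinear Regularization}
\label{sec:set}

In this section we formulate a flow which contains both EKI and TEKI, and state the main theorem. All Hilbert norms are written $|\cdot|$, and $\C^n$ is regarded as the real space $\R^{2n}$. The letter $K$ denotes an absolute constant, which may change from line to line.

Let $W$ take values in a Hilbert space $H$. Following the device of \cite{CST19}, append to \eqref{eq:inv} the equation $0=W(u)+\eta'$, where $\eta'$ has identity covariance. This adds the penalty $\frac12|W(u)|^2$ to the loss, and \eqref{eq:eki} becomes
\begin{equation}
\label{eq:flow}
\frac{du^{(j)}}{dt}=-C^{uG}\Gamma^{-1}\bigl(G(u^{(j)})-y\bigr)-C^{uW}W(u^{(j)}).
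\end{equation}
The choice $W=C_0^{-1/2}$, with $C_0$ the prior covariance, gives TEKI. If $G$ is constant then \eqref{eq:flow} is unregularized EKI for a problem whose whitened residual is $W$. Let $\cA$ be the affine hull of the initial ensemble.

\begin{assumption}
\label{a:W}
The map $\Gamma^{-1/2}(G-y)$ is locally Lipschitz on $\cA$, and there are $L>0$ and $\eps\in[0,1)$ such that
\begin{equation}
\label{eq:bilip}
(1-\eps^2)L^2|u-v|^2\le|W(u)-W(v)|^2\le L^2|u-v|^2,\qquad u,v\in\cA.
\end{equation}
\end{assumption}

We express \eqref{eq:bilip} by saying that $W$ has \emph{defect} at most $\eps$. Equivalently, its distortion is at most $(1-\eps^2)^{-1/2}$. The vector field in \eqref{eq:flow} is locally Lipschitz and tangent to $\cA^J$, so there is a unique maximal solution in $\cA^J$. Subtracting the equation for the mean gives
\begin{equation}
\label{eq:energy}
\frac{dC}{dt}=-2C^{uG}\Gamma^{-1}(C^{uG})^*-2C^{uW}(C^{uW})^*,
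\qquad\text{so}\qquad
\frac{dV}{dt}\le-2\|C^{uW}\|_{\HS}^2.
\end{equation}
If $G$ is constant the solution is global, because $\|C^{uW}\|\le LV(0)$ and $W$ has linear growth.

Define $\eps_*(J,d)$ as the infimum of those $\eps$ for which some instance of \eqref{eq:flow}, with $J$ members, with $\dim\cA\le d$ and satisfying Assumption \ref{a:W}, has a global solution that does not reach consensus. Let $b=1.1996\ldots$ be the positive root of $b\tanh b=1$. The maximum of $s/\cosh s$ is attained at $s=b$, so
\begin{equation}
\label{eq:b}
\max_{s\in\R}\frac{s^2}{\cosh^2s}=\frac{b^2}{\cosh^2b}=b^2-1.
\end{equation}

\begin{thm}
\label{t:main}
As $J\to\infty$, uniformly in $1\le d\le J-1$,
\[
\eps_*(J,d)=\frac{2\pi b+o(1)}{\log(Jd)}.
\]
The same holds if the infimum is restricted to constant $G$, that is, to unregularized EKI.
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{t:below}. The upper bound follows from Theorem \ref{t:above}, since for constant $G$ an ensemble with $C^{uW}=0$ is stationary.
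\end{proof}

Expanding $(1-\eps_*^2)^{-1/2}$ gives the formula in the abstract. Thus $\eps_*\log J$ tends to $2\pi b$ for a fixed number of unknowns, and to $\pi b$ when $d=J-1$, as is usual for problems posed in function space.

\section{Consensus Below The Threshold}
\label{sec:below}

By \eqref{eq:energy} it is enough to bound $C^{uW}$ from below. In subsection \ref{ssec:collapse} we do this by testing $C^{uW}$ against a Gaussian average of the derivative of $W$. The argument needs the sharp rate at which the chords of $W$ can turn, which is found in subsection \ref{ssec:chords}.

\subsection{Ensemble Collapse}
\label{ssec:collapse}

\begin{thm}
\label{t:below}
There is an absolute constant $K_0$ with the following property. Let Assumption \ref{a:W} hold, let $\dim\cA\le d$, and suppose that
\[
\eps\log(Jd)\le2\pi b,\qquad
\theta:=\cos\Bigl(\frac{\eps\log(Jd)}{4b}\Bigr)-K_0\sqrt\eps>0.
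\]
Then every ensemble in $\cA^J$ satisfies
\begin{equation}
\label{eq:coercive}
\|C^{uW}\|_{\HS}\ge\frac{\theta L}{\sqrt d}\,V.
\end{equation}
Consequently, for as long as the solution of \eqref{eq:flow} exists,
\[
V(t)\le\frac{V(0)}{1+2\theta^2L^2V(0)\,t/d}.
\]
\end{thm}

\begin{remark}
The flow does not depend on the inner product of $X$, which may therefore be chosen to make $\eps$ small. For TEKI the Cameron--Martin norm gives $\eps=0$ and $\theta=L=1$, and we obtain the analogue of \cite[Theorem 3.5]{CST19} for the trace of $C$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:below}]
The last claim follows by inserting \eqref{eq:coercive} in \eqref{eq:energy}. To prove \eqref{eq:coercive} we may assume $V>0$ and, taking $K_0\ge2$, also $\eps\le\frac12$. Translating and rescaling the domain and the range, we arrange that $\bar u=0$, $W(0)=0$ and $V=L=1$. The covariance $C$ is invertible on the span $\cB$ of the members. Members at the origin contribute nothing to the sums below and are omitted from them. For the others set
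\[
\rho_j=|u^{(j)}|^2,\qquad e_j=\frac{u^{(j)}}{|u^{(j)}|},\qquad
\lambda_j=\langle e_j,C^{-1}e_j\rangle,\qquad p_j=\frac{\rho_j}J.
\]
Since $J^{-1}u^{(j)}\otimes u^{(j)}\le C\le I$ and $\tr(C^{-1}C)=\dim\cB$, we have
\begin{equation}
\label{eq:lev}
\lambda_j\ge1,\qquad\rho_j\lambda_j\le J,\qquad
\sum_jp_j=1,\qquad\sum_jp_j\lambda_j\le d,\qquad\sum_j\frac{p_j}{\rho_j}\le1.
\end{equation}

Put $R=(J/d)^{1/4}$ and let $Z\sim N(0,R^2C)$ on $\cB$. Define $A:\cB\to H$ by
\[
\langle Av,h\rangle=\E\bigl[\partial_v\langle W,h\rangle(Z)\bigr].
\]
By Rademacher's theorem $A$ is a well defined linear map, and $\|A\|\le1$. Hence $\|A\|_{\HS}\le\sqrt d$ and
\begin{equation}
\label{eq:test}
\sqrt d\,\|C^{uW}\|_{\HS}\ge\tr(C^{uW}A)=\frac1J\sum_j\langle Au^{(j)},W(u^{(j)})\rangle.
\end{equation}

Fix $j$, put $w_j=R/\sqrt{\lambda_j}$, and write $q_j(z,r)=(W(z+re_j)-W(z))/r$. The operator $R^2C-w_j^2e_j\otimes e_j$ is nonnegative. Thus $Z$ has the law of $Z_j+w_j\gamma e_j$, where $\gamma\sim N(0,1)$ is independent of the Gaussian vector $Z_j$, and $\E|Z_j|^2\le R^2$. Integration by parts in $\gamma$ gives
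\begin{equation}
\label{eq:parts}
\frac1J\langle Au^{(j)},W(u^{(j)})\rangle
=p_j\,\E\Bigl[\gamma^2\bigl\langle q_j(Z_j,w_j\gamma),\,q_j(0,\sqrt{\rho_j})\bigr\rangle\Bigr].
\end{equation}
Let $\Theta_j\in[0,\pi]$ be the angle between the two vectors on the right. We pass from the first to the second by way of $q_j(Z_j,R)$ and $q_j(0,R)$. Lemma \ref{l:angle} below, with $\eps'=\eps(1+K\sqrt\eps)/b$, gives
\[
\Theta_j\le\frac{\eps'}2\Bigl(\log\lambda_j+\Bigl|\log\frac{\rho_j}{R^2}\Bigr|\Bigr)
+K\eps\Bigl(1+\bigl|\log|\gamma|\bigr|+\frac{|Z_j|}R\Bigr).
\]
If $\rho_j\ge R^2$, the first bracket equals $\log(\rho_j\lambda_j/R^2)$, which is at most $\frac12\log(Jd)$ by \eqref{eq:lev}. If $\rho_j<R^2$, it equals $\frac12\log(Jd)+\log(\lambda_j/d)+\log(1/\rho_j)$. Writing $\Theta_*=\eps\log(Jd)/(4b)\le\pi/2$, we obtain in both cases
\[
\Theta_j\le\Theta_*+K\sqrt\eps+K\eps\,\xi_j,\qquad
\xi_j:=1+\bigl|\log|\gamma|\bigr|+\frac{|Z_j|}R+\frac{\lambda_j}d+\frac1{\rho_j}.
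\]
Every value of $q_j$ has squared norm in $[1-\eps^2,1]$. The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$, so the inner product in \eqref{eq:parts} is at least
\[
\cos\Theta_j-\eps^2\ge\cos\Theta_*-K\sqrt\eps-K\eps\,\xi_j.
\]
By \eqref{eq:lev}, $\sum_jp_j\E[\gamma^2\xi_j]\le K$. Summing \eqref{eq:parts} over $j$ and using \eqref{eq:test} proves \eqref{eq:coercive}.
\end{proof}

\begin{remark}
\label{r:discrete}
The discrete algorithm with unperturbed observations has the same asymptotic threshold. Put $F=(\Gamma^{-1/2}(G-y),W)$, and let $C^{FF}$ and $C^{WW}$ be the empirical covariances of $F$ and $W$. The update $u^{(j)}\mapsto u^{(j)}-C^{uF}(C^{FF}+I)^{-1}F(u^{(j)})$ decreases $C$ by at least
\[
C^{uF}(C^{FF}+I)^{-1}(C^{uF})^*\ge C^{uW}(C^{WW}+I)^{-1}(C^{uW})^*.
\]
The displayed inequality follows by restricting $z$ in $\langle v,M^{-1}v\rangle=\sup_z(2\langle v,z\rangle-\langle z,Mz\rangle)$. So \eqref{eq:coercive} gives $V_{n+1}\le V_n-\theta^2L^2V_n^2/(d(1+L^2V_n))$, whence $V_n=O(1/n)$. Conversely, for constant $G$, an ensemble with $C^{uW}=0$ is a fixed point.
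\end{remark}

\subsection{The Turning Of Chords}
\label{ssec:chords}

\begin{lem}
\label{l:angle}
Let $W$ satisfy \eqref{eq:bilip} on a linear space, with $L=1$ and $\eps\le\frac12$. Fix a unit vector $e$ and set $q(z,r)=(W(z+re)-W(z))/r$. Then, for all $z$ and all nonzero real $r,r'$,
\begin{align}
\label{eq:scale}
\angle\bigl(q(z,r),q(z,r')\bigr)&\le\frac{\eps(1+K\sqrt\eps)}b\,\Bigl|\log\frac{|r|}{|r'|}\Bigr|+K\eps,\\
\label{eq:shift}
\angle\bigl(q(z,r),q(0,r)\bigr)&\le K\eps\Bigl(1+\frac{|z|}{|r|}\Bigr).
\end{align}
\end{lem}

\begin{proof}
If two vectors with squared norms in $[1-\eps^2,1]$ are at distance $\varsigma$ and make an angle $\Theta$, then $2\sin(\Theta/2)\le\varsigma/\sqrt{1-\eps^2}$. Therefore
\begin{equation}
\label{eq:arc}
\Theta\le K\varsigma\qquad\text{and}\qquad\Theta\le\varsigma+K(\eps^2\varsigma+\varsigma^3).
\end{equation}
For any quadrilateral $P_1P_2P_3P_4$ in a Hilbert space, the sum of the squared sides exceeds the sum of the squared diagonals by $|P_1-P_2+P_3-P_4|^2$. Applying this to the images of $0,z,z+re,re$, and using \eqref{eq:bilip}, gives
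\[
|W(z+re)-W(z)-W(re)+W(0)|^2\le2\eps^2(|z|^2+r^2).
\]
This proves \eqref{eq:shift}.

For \eqref{eq:scale}, let $T(r)=\frac d{dr}W(z+re)$, which exists almost everywhere and has $|T|\le1$. The mean $T_I$ of $T$ over an interval $I$ is a difference quotient of $W$, so $|T_I|^2\ge1-\eps^2$ and
\begin{equation}
\label{eq:bmo}
\frac1{|I|}\int_I|T-T_I|^2\le\eps^2.
\end{equation}
Let $\zeta$ be uniform on $[-e^{-2b},1]$, and let $U=-\log|\zeta|$. Given the sign of $\zeta$, the variable $U$ is a standard exponential, shifted by $2b$ when $\zeta<0$. By \eqref{eq:b},
\[
\Var U=1+\frac{b^2}{\cosh^2b}=b^2.
\]
Put $\widetilde T(s)=\frac12(T(e^s)+T(-e^s))$, so that $\widetilde T(s-U)=\frac12(T(e^s\zeta)+T(-e^s\zeta))$. Both $\pm e^s\zeta$ are uniform on intervals. Hence \eqref{eq:bmo} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:cov}
\bigl|\E[(U-\E U)\widetilde T(s-U)]\bigr|\le b\eps,\qquad s\in\R.
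\end{equation}
For $v\ge0$ let $h(v)=\E[(U-\E U)\mathbf 1_{U>v}]$. Then $\int_0^\infty h=b^2$ and $|h(v)|\le K(1+v)e^{-v}$. Define
\[
P(s)=\frac1{b^2}\int_0^\infty h(v)\widetilde T(s-v)\,dv.
\]
We have
\[
\int_{s_0}^{s_1}\widetilde T(s-U)\,ds=\int_{s_0}^{s_1}\widetilde T(s)\,ds+\int_0^U\bigl(\widetilde T(s_0-v)-\widetilde T(s_1-v)\bigr)dv.
\]
On multiplying by $U-\E U$ and taking expectations, the right side becomes $b^2(P(s_0)-P(s_1))$. By \eqref{eq:cov}, $P$ is therefore Lipschitz with constant $\eps/b$.

Now take $I=[-e^s,e^s]$. By \eqref{eq:bmo} and convexity, $\int_0^\infty e^{-v}|\widetilde T(s-v)-T_I|^2dv\le\eps^2$. As $\int_0^\infty h(v)^2e^vdv\le K$, this gives $|P(s)-T_I|\le K\eps$. The vectors $q(z,\pm e^s)$ are the means of $T$ over the two halves of $I$, so they too are within $K\eps$ of $T_I$. We conclude that
\begin{equation}
\label{eq:chord}
|q(z,r)-q(z,r')|\le\frac\eps b\,\Bigl|\log\frac{|r|}{|r'|}\Bigr|+K\eps.
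\end{equation}
This settles the case $\eps=0$. Otherwise, let $l$ be the absolute value of the logarithm. If $l\le\eps^{-1/2}$, then \eqref{eq:chord} and \eqref{eq:arc} bound the angle by $\eps l/b+K\eps$. In general we join $r$ to $r'$ by at most $1+l\sqrt\eps$ such steps, of total logarithmic length $l$, and add the angles. This proves \eqref{eq:scale}.
\end{proof}

\section{Stationary Ensembles Above The Threshold}
\label{sec:above}

In this section we show that the range of $\eps$ in Theorem \ref{t:below} is asymptotically the largest possible, for every $d$.

\begin{thm}
\label{t:above}
For all sufficiently large $J$ and all $1\le d\le J-1$ there are $n\le d$, a map $W:\R^n\to\C^n$ of defect at most
\[
\frac{2\pi b}{\log(Jd)}\Bigl(1+K\frac{\log\log J}{\log J}\Bigr),
\]
and an ensemble of $J$ points in $\R^n$ with $V>0$ and $C^{uW}=0$.
\end{thm}

Subsection \ref{ssec:spiral} treats one unknown, which accounts for the term $\log J$. Subsection \ref{ssec:bases} gains the further term $\log d$, by rotating in opposite senses the vectors that are sparse in two different bases.

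\subsection{The Logarithmic Spiral}
\label{ssec:spiral}

\begin{lem}
\label{l:scalar}
For real $a,m,t$, let $Q=2|m|\cosh t-2m$. Then
\[
-(b^2-1)a^2Q\le2m(1-\cos at)\le a^2Q.
\]
\end{lem}

\begin{proof}
We have $0\le2(1-\cos at)\le a^2t^2$. If $m\ge0$ then $Q=4m\sinh^2(t/2)\ge mt^2$. If $m<0$ then $Q=4|m|\cosh^2(t/2)\ge|m|t^2/(b^2-1)$, by \eqref{eq:b}.
\end{proof}

For $0<a\le\frac12$ and $\beta\ge0$ define $S_\beta:\R\to\C$ by
\begin{equation}
\label{eq:S}
S_\beta(x)=x\,(x^2+\beta^2)^{ia/2},\qquad S_0(0)=0.
\end{equation}
For nonzero $x,x'$ we have $|S_\beta(x)-S_\beta(x')|^2=(x-x')^2+2xx'(1-\cos at)$, with $|t|\le|\log|x/x'||$. In Lemma \ref{l:scalar} with $m=xx'$ we then have $Q\le(x-x')^2$, so
\begin{equation}
\label{eq:Sdefect}
1-(b^2-1)a^2\le\frac{|S_\beta(x)-S_\beta(x')|^2}{(x-x')^2}\le1+a^2.
\end{equation}
Thus $S_\beta$ has defect at most $ab$. So does the map $\R^d\to\C^d$ which applies $S_\beta$ to each coordinate.

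\subsection{The Construction In General Dimension}
\label{ssec:bases}

\begin{proof}[Proof of Theorem \ref{t:above}]
Write $\ell=\log J$. Suppose first that $d<\ell^{10}$, so that $\log(Jd)=\ell+O(\log\ell)$. Let $m=\lfloor J/2\rfloor-1$, $a=2\pi/\log m$ and $W=S_0$. Place $m$ members at each of $\pm1$, one at each of $\pm\sqrt m$, and any remaining member at $0$. The mean is zero, and $\sum_ju^{(j)}W(u^{(j)})=2m(1+e^{i\pi})=0$. By \eqref{eq:Sdefect} this case is complete.

From now on $d\ge\ell^{10}$. Set
\[
n=\min\{d,\lfloor J/4\rfloor\},\qquad\tau=\ell^4/\sqrt n,\qquad\delta=\ell^{-3}.
\]

\emph{Step 1: the map.} Let $f_1,\dots,f_n$ and $f_{n+1},\dots,f_{2n}$ be the orthonormal bases of $\R^n$ given by Lemma \ref{l:bases} below. Put $D_k=1$ for the first basis and $D_k=-1$ for the second. For $x\ne0$ write $x_k=\langle x,f_k\rangle$ and $\hat x=x/|x|$, and define
\begin{gather*}
\psi_k(x)=\log\max\{|\hat x_k|/\tau,1\},\qquad
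\chi(x)=\frac1{2(1+\delta)}\sum_{k=1}^{2n}D_k(\hat x_k^2-\tau^2)_+,\\
\phi(x)=\log|x|-\chi(x),\qquad
g_k(x)=x_k\,e^{ia\phi(x)}\bigl(e^{iaD_k\psi_k(x)}-1\bigr).
\end{gather*}
The number $a$ is chosen in the next step. Let
\[
W(x)=e^{ia\phi(x)}x+\sum_{k=1}^{2n}g_k(x)f_k,\qquad W(0)=0.
\]
This map is continuous and odd. The bounded correction $\chi$ has a negligible effect on the total rotation; its purpose is to give the sharp constant in Step 3.

\emph{Step 2: the ensemble.} Let $m=\lfloor J/(2n)\rfloor-1\ge1$. Place one member at each of $\pm\sqrt mf_k$ for $k\le n$, place $m$ members at each of $\pm f_k$ for $k>n$, and place the rest at $0$. Inner products between the two bases are at most $\tau$ in modulus. Hence $W(x)=e^{ia\phi_+}x$ on the first family and $W(x)=e^{ia\phi_-}x$ on the second, where
\[
\phi_+=\tfrac12\log m+\log\tfrac1\tau-\chi_0,\qquad
\phi_-=\chi_0-\log\tfrac1\tau,\qquad
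\chi_0=\frac{1-\tau^2}{2(1+\delta)}.
\]
Choose
\begin{equation}
\label{eq:a}
a=\frac\pi{\phi_+-\phi_-}=\frac{2\pi}{\log(Jd)+O(\log\ell)}.
\end{equation}
The ensemble has mean zero, and for every $z\in\R^n$
\[
\sum_j\langle u^{(j)},z\rangle W(u^{(j)})=2m\bigl(e^{ia\phi_+}+e^{ia\phi_-}\bigr)z=0.
\]
So $C^{uW}=0$, and it remains to estimate the defect.

\emph{Step 3: a model for the distances.} Fix distinct nonzero $x,x'$, and let $I$ be the set of $k$ for which $|\hat x_k|>\tau$ or $|\hat x'_k|>\tau$. It contains at most $2\tau^{-2}$ indices from each basis. By Lemma \ref{l:bases}, the form $(1+\delta)|z|^2-\sum_{k\in I}\langle z,f_k\rangle^2$ is nonnegative. We may therefore choose further real vectors $f_k$, indexed by a new finite set $I'$, such that
\begin{equation}
\label{eq:frame}
\sum_{k\in I\cup I'}f_k\otimes f_k=(1+\delta)\,\mathrm{Id}.
\end{equation}
Extend the notation of Step 1 to $k\in I'$ with $D_k=0$, so that $g_k=0$ there. Sums in the rest of the proof run over $I\cup I'$. Define
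\[
N=\sum_k\Bigl|x_ke^{ia(\phi(x)+D_k\psi_k(x))}-x'_ke^{ia(\phi(x')+D_k\psi_k(x'))}\Bigr|^2.
\]
Put $\lambda=\log(|x|/|x'|)$ and $\mu=\phi(x)-\phi(x')$, so that $\lambda-\mu=\chi(x)-\chi(x')$. Put also $t_k=\mu+D_k(\psi_k(x)-\psi_k(x'))$. Then
\begin{gather}
\label{eq:dist}
|x-x'|^2=2|x||x'|\bigl(\cosh\lambda-\langle\hat x,\hat x'\rangle\bigr),\\
\label{eq:N}
N=(1+\delta)|x-x'|^2+|x||x'|\sum_k2\hat x_k\hat x'_k(1-\cos at_k).
\end{gather}

We claim that
\begin{equation}
\label{eq:coord}
2|\hat x_k\hat x'_k|\cosh t_k\le(\hat x_k^2+\hat x_k'^2)\cosh\mu
+D_k\bigl((\hat x_k^2-\tau^2)_+-(\hat x_k'^2-\tau^2)_+\bigr)\sinh\mu.
\end{equation}
This is clear when $D_k=0$. Otherwise let $p=|\hat x_k|$, $q=|\hat x'_k|$, $p_*=\max\{p,\tau\}$, $q_*=\max\{q,\tau\}$ and $\omega=q/q_*\le1$. If $\omega<1$ then $q_*=\tau\le p_*$. Hence in all cases
\[
2pq\,\frac{p_*}{q_*}\le p^2+\omega^2p_*^2\le p^2+p_*^2-(1-\omega^2)q_*^2=p^2+q^2+p_*^2-q_*^2.
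\]
Multiply this by $\frac12e^{D_k\mu}$, multiply the same inequality with $p$ and $q$ exchanged by $\frac12e^{-D_k\mu}$, and add. The result is \eqref{eq:coord}.

Let $Q_k=2|\hat x_k\hat x'_k|\cosh t_k-2\hat x_k\hat x'_k$. Summing \eqref{eq:coord}, and using \eqref{eq:frame} and the definition of $\chi$, we find
\begin{align*}
\sum_kQ_k&\le2(1+\delta)\bigl(\cosh\mu+(\lambda-\mu)\sinh\mu-\langle\hat x,\hat x'\rangle\bigr)\\
&\le2(1+\delta)\bigl(\cosh\lambda-\langle\hat x,\hat x'\rangle\bigr),
\end{align*}
the second inequality being the convexity of $\cosh$. Now \eqref{eq:dist}, \eqref{eq:N} and Lemma \ref{l:scalar} give
\begin{equation}
\label{eq:Nbound}
1-(b^2-1)a^2\le\frac N{(1+\delta)|x-x'|^2}\le1+a^2.
\end{equation}

\emph{Step 4: comparison with $W$.} Let $v=e^{ia\phi(x)}x-e^{ia\phi(x')}x'$, let $v_k=f_k^{\mathsf T}v\in\C$, and let $h_k=g_k(x)-g_k(x')$, which vanishes unless $k\in I$. Then $N=\sum_k|v_k+h_k|^2$, so
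\begin{align*}
N&=(1+\delta)|v|^2+2\Re\sum_k\bar v_kh_k+|h|^2,\\
|W(x)-W(x')|^2&=|v|^2+2\Re\sum_k\bar v_kh_k+\Bigl|\sum_kh_kf_k\Bigr|^2.
\end{align*}
By Lemma \ref{l:bases} these differ by at most $\delta(|v|^2+|h|^2)$.

As a function of $\hat x$ in the unit ball, $\chi$ has gradient of norm at most $2$. Thus $\mu^2\le5(\lambda^2+|\hat x-\hat x'|^2)$, and by \eqref{eq:dist} we obtain $|x||x'|\mu^2\le5|x-x'|^2$. It follows that
\[
|v|^2=|x-x'|^2+2\langle x,x'\rangle(1-\cos a\mu)\le(1+5a^2)|x-x'|^2.
\]
Also $|h|\le\sqrt N+\sqrt{1+\delta}\,|v|\le K|x-x'|$. Together with \eqref{eq:Nbound}, this shows that
\[
1-(b^2-1)a^2-K\delta\le\frac{|W(x)-W(x')|^2}{|x-x'|^2}\le1+a^2+K\delta.
\]
By continuity the same holds if one of the points is $0$. The squared defect is therefore at most $a^2b^2+K\delta$. Since $\delta\le Ka^2/\ell$, the theorem follows from \eqref{eq:a}.
\end{proof}

The following lemma is a standard restricted isometry estimate; we include the usual net argument.

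\begin{lem}
\label{l:bases}
Let $J$ be sufficiently large, and let $\ell=\log J$, $\ell^{10}\le n\le J$, $\tau=\ell^4/\sqrt n$ and $\delta=\ell^{-3}$. There are two orthonormal bases of $\R^n$ whose mutual inner products are at most $\tau$ in modulus, and such that any family consisting of at most $2\tau^{-2}$ vectors from each has a Gram matrix with spectrum in $[1-\delta,1+\delta]$.
\end{lem}

\begin{proof}
Take the standard basis and the columns of a Haar distributed orthogonal matrix $O$. For unit vectors $z,z'$, the spherical cap estimate gives $\mathbb P(|\langle z,Oz'\rangle|>t)\le2e^{-nt^2/2}$. The first property thus fails with probability at most $2n^2e^{-\ell^8/2}=o(1)$.

The second holds if every $s\times s$ submatrix of $O$ has norm at most $\delta$, where $s=\lfloor2n/\ell^8\rfloor$. The sphere of $\R^s$ has a $\frac14$-net with at most $9^s$ points, and the norm of a matrix is at most twice the maximum modulus of its bilinear form on this net. The probability of failure is therefore at most $2(9n)^{2s}e^{-n/(8\ell^6)}$. This is $o(1)$, because $s\log(9n)\le Kn/\ell^7$ and $n\ge\ell^{10}$.
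\end{proof}

\section{Failure Of Consensus For Typical Ensembles}
\label{sec:typ}

The ensembles of Section \ref{sec:above} are very special, and one might hope that the flow never approaches a stationary state of this kind. We show that for the spiral \eqref{eq:S} it typically does. Throughout, $G$ is constant in \eqref{eq:flow} and $0<a\le\frac12$. The results are stated in subsection \ref{ssec:state}. Subsection \ref{ssec:red} reduces the flow to a planar system, subsection \ref{ssec:long} analyses that system, and subsection \ref{ssec:smooth} passes to analytic maps.

\subsection{Statement Of Results}
\label{ssec:state}

\begin{thm}
\label{t:spiral}
Let $W=S_0$ and $0<p\le\frac12$. Suppose that the initial members are nonzero, that at least $pJ$ of them have each sign, that the numbers $|u^{(j)}(0)|^{ia}$ are distinct, and that
\[
\max_j|u^{(j)}(0)|^2<\frac{p\,e^{-4\pi/a}}{192}\sum_{j=1}^J|u^{(j)}(0)|^2.
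\]
Then every member converges, as $t\to\infty$, to a nonzero limit of its initial sign. In particular the ensemble does not collapse, and no member approaches the minimizer of the loss $\frac12|W(u)|^2=\frac12u^2$.
\end{thm}

\begin{thm}
\label{t:gauss}
Fix $a$ and $d\ge1$. There are $\beta_0,c_*>0$ such that the following holds whenever $0<\beta\le\beta_0$ and $y\in\C^d$ satisfies $|y|\le\beta_0$. Consider the EKI flow \eqref{eq:eki} with $\Gamma=I$, data $y$, and the real-analytic forward map
\[
W_\beta(u)=\bigl(S_\beta(u_1),\dots,S_\beta(u_d)\bigr),
\]
which has defect at most $ab$ and satisfies $|W_\beta(u)|=|u|$. Start it from the first $J$ terms of an i.i.d.\ $N(0,I_d)$ sequence. Then almost surely, for all sufficiently large $J$, every member converges and $C(t)\ge c_*I_d$ for all $t\ge0$.
\end{thm}

\begin{remark}
For $p=\frac13$ the hypotheses of Theorem \ref{t:spiral} define an open set, which is nonempty once $J>576\,e^{4\pi/a}$. Failure on an open set thus occurs at defect $(4\pi b+o(1))/\log J$, asymptotically twice $\eps_*(J,1)$. Note also that, for small $a$, Theorem \ref{t:below} applies to the map of Theorem \ref{t:gauss} whenever $\log(Jd)\le6/a$. For one and the same inverse problem, all ensembles of moderate size reach consensus, whereas large Gaussian ones do not.
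\end{remark}

To treat finite and infinite ensembles together, we regard the ensemble as a square integrable random variable and replace empirical means by expectations. For Lipschitz $W$ the vector field is locally Lipschitz on $L^2$, and solutions are unique and global as in Section \ref{sec:set}. For $W=S_0$ the flow is
\begin{equation}
\label{eq:mf}
\frac{dx}{dt}=-x\,\Re\bigl(\bar c\,|x|^{ia}\bigr),\qquad c=\Cov\bigl(x,S_0(x)\bigr)\in\C.
\end{equation}
In this section a bar denotes complex conjugation, and $\Cov(\xi,\omega)=\E[\xi\omega]-\E\xi\,\E\omega$ for scalar variables.

\begin{prop}
\label{p:law}
Let $x_0\in L^2$ be almost surely nonzero, and take each sign with probability at least $p>0$. Put $s_0=\E x_0^2$ and $z=|x_0|^{ia}$, and define a probability measure on the unit circle by
\[
\nu(B)=\tfrac12\,\E\bigl[(1+x_0^2/s_0)\mathbf 1_{z\in B}\bigr].
\]
Suppose that every atom of $\nu$ has mass less than $1/(24\Lambda)$, where $\Lambda=8e^{4\pi/a}/p$. Then there are $\varphi_*\in\R$ and $|w_*|<1$ such that the solution of \eqref{eq:mf} converges, pointwise and in $L^2$, to
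\begin{equation}
\label{eq:limit}
x_*=x_0\exp\Bigl(\frac{\varphi_*+2\arg(1-w_*\bar z)}a\Bigr).
\end{equation}
Moreover $\Cov(x_*,S_0(x_*))=0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{t:spiral}]
Let $x_0$ have the empirical law of the initial ensemble. The atoms of $\nu$ have masses $(1+|u^{(j)}(0)|^2/s_0)/(2J)$, and these are at most $\max_j|u^{(j)}(0)|^2/(Js_0)$. So Proposition \ref{p:law} applies.
\end{proof}

\subsection{Reduction To The Unit Disc}
\label{ssec:red}

Under \eqref{eq:mf} the phases $a\log|x|$ behave as identical oscillators in a common sinusoidal field, and so evolve by M\"obius transformations \cite{WS94,MMS09}. We verify the form that we need. For $|w|<1$ set
\[
\xi=x_0\exp\Bigl(\frac2a\arg(1-w\bar z)\Bigr),\qquad
M=|\xi|^{ia}=\frac{z-w}{1-\bar wz},\qquad\omega=\xi M,
\]
where the argument lies in $(-\pi/2,\pi/2)$. Define the smooth functions
\[
s(w)=\E\xi^2,\qquad k(w)=\Cov(\xi,\omega)/s(w).
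\]
We have $|k|\le1$ and
\begin{equation}
\label{eq:ident}
\frac{1-|w|^2}{z-w}=\bar M+\bar w.
\end{equation}
As $\xi$ has the sign of $x_0$, we have $|\E\xi|\le\max\{\E\xi_+,\E\xi_-\}\le\sqrt{(1-p)s}$. Thus
\begin{equation}
\label{eq:sizes}
e^{-\pi/a}|x_0|\le|\xi|\le e^{\pi/a}|x_0|,\qquad\Var\xi\ge ps.
\end{equation}

We seek a solution $x=e^{\varphi/a}\xi$, with $\varphi$ and $w$ deterministic and initially zero. Introduce a new time by $d\tau=e^{2\varphi/a}s(w)\,dt$, and denote derivatives in $\tau$ by primes. Then \eqref{eq:mf}, written for $a\log|x|$, reads
\[
\varphi'-2\Im\frac{w'}{z-w}=-a\Re(k\bar M).
\]
By \eqref{eq:ident} this holds for every $z$ provided that
\begin{equation}
\label{eq:disc}
w'=f(w):=\frac{ia}2(1-|w|^2)k(w),\qquad\varphi'=a\Re\bigl(k(w)\bar w\bigr).
\end{equation}
Since $|k|\le1$, solutions of \eqref{eq:disc} remain in the open disc for all $\tau$.

\subsection{Long-time Analysis}
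\label{ssec:long}

We use the following strengthening of Bendixson's criterion \cite{MM98}: if a $C^1$ vector field on $\R^2$ has everywhere negative divergence, then each bounded forward orbit converges to a single equilibrium.

\begin{proof}[Proof of Proposition \ref{p:law}]
Lemma \ref{l:div} below shows that $f$ has negative divergence with respect to the density $(1-|w|^2)^{-2}$. The diffeomorphism $w\mapsto w/\sqrt{1-|w|^2}$ carries this density to Lebesgue measure on $\R^2$. Lemma \ref{l:trap} shows that the orbit of $0$ stays in a compact subset of the disc. Hence $w(\tau)\to w_*$, where $|w_*|<1$ and $k(w_*)=0$.

The orbit has finite length. To see this, note that $v=w'$ solves $v'=Df(w(\tau))v$ and that $Df(w_*)$ has negative trace. If both its eigenvalues have negative real part, then $v$ decays exponentially. Otherwise they are real and distinct. In that case, unless $v\equiv0$, the polar angle $\vartheta$ of $v$ solves $\vartheta'=F(\vartheta)+o(1)$, where $F$ is periodic, has isolated zeros, and changes sign at each of them. So $\vartheta$ converges. The component of $w$ in the limiting direction is bounded and eventually has derivative at least $|v|/2$, and again $\int|v|\,d\tau<\infty$.

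By \eqref{eq:disc}, $|\varphi'|\le2|w'|/(1-|w|^2)$, so $\varphi$ has a finite limit $\varphi_*$. In particular $dt/d\tau$ has a positive limit, and our solution of \eqref{eq:mf} is defined for all $t\ge0$. The proposition follows from uniqueness.
\end{proof}

\begin{lem}
\label{l:div}
Under the hypotheses of Proposition \ref{p:law}, $\Div\bigl((1-|w|^2)^{-2}f\bigr)<0$ throughout the disc.
\end{lem}

\begin{proof}
Let $\cD=ia(1-|w|^2)\partial_w$. The divergence of a complex-valued field is twice the real part of its $\partial_w$ derivative, so
\[
(1-|w|^2)^2\Div\bigl((1-|w|^2)^{-2}f\bigr)=\Re(\cD k+ia\bar wk).
\]
We have $\partial_w\arg(1-w\bar z)=i/(2(z-w))$. By \eqref{eq:ident}, $\cD\log|\xi|=-(\bar M+\bar w)$, and therefore
\[
\cD\xi=-\bar\omega-\bar w\xi,\qquad\cD\omega=-(1+ia)(\xi+\bar w\omega).
\]
Introduce the normalized moments $m=\E\xi/\sqrt s$, $n=\E\omega/\sqrt s$ and $g=\E[\xi\omega]/s$, so that $k=g-mn$. The product rule gives
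\[
\frac{\cD s}s=-2\bar g-2\bar w,\qquad
\frac{\cD(sk)}s=-(1-|n|^2)-(1+ia)(1-m^2)-(2+ia)\bar wk.
\]
Consequently
\begin{align*}
\Re(\cD k+ia\bar wk)&=-2+|n|^2+m^2+2\Re(k\bar g)\\
&=|n-mg|^2-(2-m^2)(1-|g|^2).
\end{align*}
Now $|n-mg|^2\le\E|\omega-g\xi|^2/s=1-|g|^2$, so this quantity is at most $-(1-m^2)(1-|g|^2)$. By \eqref{eq:sizes}, $1-m^2\ge p$. Finally $g=\E[\xi^2M]/s$ has modulus less than one, because $z$, and hence $M$, is not almost surely constant.
\end{proof}

\begin{lem}
\label{l:trap}
Under the hypotheses of Proposition \ref{p:law}, the forward orbit of $0$ under $f$ stays in a compact subset of the open disc.
\end{lem}

\begin{proof}
We show that orbits near the boundary circle around the disc, and then use Lemma \ref{l:div} to show that they move inward. Write $w=re^{i\alpha}$ and $\eta=1-r$, with $r\ge\frac12$. The identity $M+e^{i\alpha}=\eta(z+e^{i\alpha})/(1-\bar wz)$ gives $|M+e^{i\alpha}|\le2\eta/|z-w|$. Moreover
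\[
\Cov(\xi,\omega)=-e^{i\alpha}\Var\xi+\E\bigl[(\xi-\E\xi)\,\xi\,(M+e^{i\alpha})\bigr].
\]
By \eqref{eq:sizes}, $|\xi-\E\xi||\xi|\le2e^{2\pi/a}(x_0^2+s_0)$ and $\Var\xi\ge pe^{-2\pi/a}s_0$. Hence
\begin{equation}
\label{eq:bdry}
f(w)=-iB(w)e^{i\alpha}\bigl(1+R(w)\bigr),\qquad B(w)>0,\qquad
|R(w)|\le\Lambda\int\frac\eta{|z-w|}\,d\nu(z).
\end{equation}
If $\vartheta\in[0,\pi]$ is the angle between $z$ and $e^{i\alpha}$, then
\[
|z-w|^2=\eta^2+4r\sin^2(\vartheta/2)\ge\max\{\eta^2,(\eta+\vartheta)^2/9\}.
\]
By compactness of the circle there is $\Delta\in(0,1)$ such that every arc of length $3\Delta$ has $\nu$-measure less than $1/(24\Lambda)$. So $|R|\le\frac1{24}+2\Lambda\eta/\Delta$, and $|R|\le\frac12$ in some annulus $0<\eta<\eta_0\le\frac12$. There $r'=B\Im R$ and $r\alpha'=-B(1+\Re R)<0$. Orbits in the annulus may thus be parametrized by $\alpha$, and along them $h=\log(1/\eta)$ satisfies
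\begin{equation}
\label{eq:h}
\Bigl|\frac{dh}{d\alpha}\Bigr|\le6\Lambda\int\frac{d\nu(z)}{\eta+\vartheta}.
\end{equation}

Take a compact piece of orbit in the annulus along which $\alpha$ changes by at most $\Delta$. Let $h_+$ and $h_-$ be the maximum and minimum of $h$ on it, and integrate \eqref{eq:h} in $\alpha$ first. For $z$ outside the concentric arc of length $3\Delta$ we have $\vartheta\ge\Delta$, so $\int d\alpha/(\eta+\vartheta)\le1$. For $z$ in that arc the same integral is at most $2\log(1+e^{h_+})\le2(h_++1)$. Therefore $h_+-h_-\le6\Lambda+\frac12(h_++1)$, that is,
\[
h_+\le2h_-+12\Lambda+1.
\]
This bounds $h$ both above and below in terms of its initial value. Applying it $\lceil2\pi/\Delta\rceil$ times shows that an orbit started at a real point $r_0$ close enough to $1$ stays in a compact subset of the annulus until it has made one full turn. It then meets the positive real axis again, at a point $r_1$.

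This arc and the segment from $r_1$ to $r_0$ form a Jordan curve in the annulus, enclosing a domain $\Omega$ which contains $0$. By Lemma \ref{l:div} the outward flux of $(1-|w|^2)^{-2}f$ through $\partial\Omega$ is negative. The arc contributes nothing to it, and $f$ crosses the segment transversally and in one direction. So the segment is nontrivial and $f$ points into $\Omega$ along it. The orbit of $0$ therefore cannot leave $\overline\Omega$.
\end{proof}

\subsection{Analytic Maps And Gaussian Ensembles}
\label{ssec:smooth}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
We show that the limit \eqref{eq:limit} is stable under perturbations of the map, the data and the initial law. Work on a probability space which carries $u^0\sim N(0,I_d)$ and an independent uniform variable, so that every coupling with $u^0$ can be realized on it. In $L^2$ the flow is
\[
\frac{du}{dt}=-c\,(W_\beta(u)-y),\qquad c=\E[(u-\E u)\otimes W_\beta(u)]\in\R^{d\times2d}.
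\]

First take $\beta=0$ and $y=0$. For a standard Gaussian $x_0$ the measure $\nu$ has no atoms, so Proposition \ref{p:law} applies. Independent copies of the scalar solution solve the $d$-dimensional equation, since the off-diagonal blocks of $c$ then vanish. The solution from $u^0$ therefore converges in $L^2$ to a vector $u^*$, at which $c=0$, whose coordinates are independent copies of $x_*$. By \eqref{eq:limit} the law of $x_*$ is symmetric, and that of $|x_*|^{ia}$ has no atoms. Hence $\E x_*=0$, $\E S_0(x_*)=0$, and the real $2\times2$ matrix $\Sigma=\E[S_0(x_*)\otimes S_0(x_*)]$ is positive definite.

For $\beta>0$, differentiating $c$ along the flow gives $dc/dt=-\cM c$, where the linear operator $\cM=\cM(\beta,y,u)$ on $\R^{d\times2d}$ is
\[
\cM c=c\,\Cov(W_\beta(u))+\E\bigl[(u-\E u)\otimes DW_\beta(u)\,c\,(W_\beta(u)-y)\bigr].
\]
The derivatives $S'_\beta$ are uniformly bounded and converge to $S'_0$ locally uniformly away from $0$. Also $|S_\beta-S_0|\le a\beta/2$ everywhere, and $x_*\ne0$ almost surely. It follows that $\cM$ converges, as $(\beta,y,u)\to(0,0,u^*)$ with $u$ in $L^2$, to the operator $\cM_*$ given by the same formula at that point.

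Split $c$ into blocks $c_{kl}\in\R^2$. Then
\[
(\cM_*c)_{kl}=\Sigma c_{kl}+\sum_{m=1}^d\E\bigl[u^*_k\,S'_0(u^*_l)\,\langle c_{lm},S_0(u^*_m)\rangle\bigr].
\]
If $k\ne l$ the sum vanishes by independence: the terms with $m\ne k$ contain the factor $\E x_*$, and the term $m=k$ contains $\E[x_*S_0(x_*)]$. If $k=l$ only the term $m=k$ survives, and it equals $(1+ia)\Sigma c_{kk}$, because $xS'_0(x)=(1+ia)S_0(x)$. So $\cM_*$ is block diagonal, with blocks $\Sigma$ and $(2+ia)\Sigma$. The latter, as a real matrix, has trace $2\tr\Sigma>0$ and determinant $(4+a^2)\det\Sigma>0$. All eigenvalues of $\cM_*$ thus have positive real part.

By Lyapunov's theorem there are an inner product on $\R^{d\times2d}$ and a constant $\kappa>0$ such that $\langle\cM c,c\rangle\ge\kappa\langle c,c\rangle$ whenever $\beta$, $|y|$ and $\|u-u^*\|_{L^2}$ are at most some $\varrho>0$. Decreasing $\varrho$, we may assume that $\Cov(u)\ge c_*I_d$ in this neighbourhood, where $c_*=\frac12\E x_*^2$. While a solution remains there, $c$ decays exponentially and $\|du/dt\|_{L^2}$ is at most a constant multiple of $\|c\|$. Now $c\to0$ as $(\beta,u)\to(0,u^*)$. So there is $\varrho'>0$ such that, if $\beta,|y|\le\varrho'$, any solution which comes within $\varrho'$ of $u^*$ remains within $\varrho$ of it and converges.

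Choose $T$ so that the unperturbed solution is within $\varrho'/2$ of $u^*$ at time $T$. The maps $W_\beta$ are uniformly Lipschitz and converge uniformly to $W_0$. By Gronwall's inequality there is $\beta_0\in(0,\varrho']$ such that $\|u(T)-u^*\|_{L^2}<\varrho'$ whenever $\beta$, $|y|$ and $\|u(0)-u^0\|_{L^2}$ are at most $\beta_0$. The empirical laws of the initial ensembles converge almost surely to $N(0,I_d)$ in the quadratic Wasserstein distance. For all large $J$ they can therefore be realized by such a $u(0)$. The ensemble then converges, and $C(t)\ge c_*I_d$ for $t\ge T$. By \eqref{eq:energy} the bound also holds at earlier times.
\end{proof}

\section{Conclusions}
\label{sec:con}

The collapse produced by Tikhonov regularization is not a consequence of stable observability alone. It survives a nonlinear observation up to a defect of $(2\pi b+o(1))/\log(Jd)$, and in general no further. Nor is collapse decided by the loss function: the maps $u\mapsto u$ and $W_\beta$ give the same loss, but large Gaussian ensembles reach consensus only for the first. Some questions remain.

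\begin{itemize}
\item Our examples at the sharp constant are stationary ensembles, and we have not shown that they attract open sets. For $d=1$ we obtained open sets at twice the critical defect. Is the threshold for failure on an open set asymptotically equal to $\eps_*(J,d)$?

\item Structural conditions can replace small distortion. If $H=X$ and $\langle W(u)-W(v),u-v\rangle\ge\mu|u-v|^2$ with $\mu>0$, then $\tr C^{uW}\ge\mu V$, and \eqref{eq:energy} gives collapse of global solutions for every $J$. It would be useful to know which other nonlinear regularizers have this property.

\item With perturbed observations the ensembles of Section \ref{sec:above} remain stationary, because the noise enters through the cross-covariance. We do not know whether the conclusions of Section \ref{sec:typ} persist in that setting.
\end{itemize}

\end{document}
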